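# Lower Bounds for Input Optimization in Infinite-Horizon Discounted Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $I(v)$ be the least initial state from which a discounted program returns at least $v$. We count the evaluations of the data needed to find $I(v)$, allowing an error $\epsilon$ in both input and output. The programs are deterministic, with a one-dimensional state, monotone data, bounded rewards, a known bound on $I(v)$, and a fixed discount factor $\delta$. With $k$ controls, the worst-case cost is $\epsilon^{-\log k/\log(k/\delta)}$, up to logarithmic factors (Theorem 3.1). For consumption plans with one indivisible unit per period and an unknown nondecreasing production function, the cost depends on the arithmetic nature of $\delta$. It is polynomial in $\log(1/\epsilon)$ if and only if $\delta\le 1/2$ or $1/\delta$ is a Pisot or Salem number (Theorem 4.1). For almost every $\delta\in(1/2,1)$, it equals $\epsilon^{-\log_2(2\delta)+o(1)}$ (Theorem 4.2). The lower bounds apply to randomized methods, and the upper bounds are deterministic.

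**Key Words.** Inverse dynamic programming, infinite-horizon problems, oracle complexity, consumption plans, Bernoulli convolutions, Pisot and Salem numbers.

## 1. Introduction

A planner who must deliver a return $v$ wants to know the least initial stock $I(v)$ that will do. Following the inverse theory of Iwamoto (Ref. 1), Ben-Israel and Flåm (Ref. 2) gave a recursion for $I$ in monotone discounted programs, and conditions under which the associated iteration converges. They gave no estimate of the work required. We ask how little work any method can do, for two classes of programs:

(G) General Programs. There are $k$ controls, and the transitions and rewards are unknown nondecreasing functions of the state.

(C) Consumption Programs. In each period, one unit of the stock is consumed or none is. The rest is invested, under an unknown nondecreasing production function.

Class (C) is the example of Ref. 2, Section 4, with indivisible consumption and a general technology.

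Two upper bounds are available from standard methods. Tree search, as in optimistic planning (Ref. 3), takes about $\epsilon^{-\log k/\log(1/\delta)}$ evaluations in the worst case. Rounding the returns and discarding dominated states, as in approximation schemes for the knapsack problem and for monotone programs (Refs. 4 and 5), takes about $\epsilon^{-1}$. For the cost of computing values under random transitions, see Refs. 6 and 7. We show that both upper bounds can be improved by a power of $\epsilon$, and we determine by how much.

For (C), the answer is governed by the spacing of the sums $\sum_{s<t}u_s\delta^s$, $u_s\in\{0,1\}$. Their separation for Pisot and Salem numbers follows from Garsia's argument (Ref. 8; see also Ref. 9). For the converse, we need to count distinct sums. Sidorov and Solomyak (Ref. 10) obtained the required growth in several cases, for instance when $1/\delta$ has a conjugate of modulus greater than $1/\delta$ or less than $\delta$. We treat all cases, using an idea of Akiyama and Komornik (Ref. 11). Spacings for typical $\delta$ were studied in Ref. 12 by transversality, which applies only to a subinterval of $(1/2,1)$. We cover the whole interval by means of an estimate of Zahl (Ref. 13).

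Section 2 defines the programs and their cost. Section 3 settles (G) (Theorem 3.1) and reduces (C) to a counting problem (Theorem 3.2). Section 4 identifies the discount factors for which (C) has polylogarithmic cost (Theorem 4.1), and finds the exponent for almost every $\delta\in(1/2,1)$ (Theorem 4.2). Section 5 works out some particular interest rates.

## 2. Model

The state space is $\mathbf X=[0,\infty)$, and the control set $\mathbf U$ has $k\ge2$ elements. A plan is feasible from $x_0$ if

$$u_t\in U(x_t),\qquad x_{t+1}=f(x_t,u_t),\qquad t=0,1,\ldots.$$

Fix $\delta\in(0,1)$, and write $\beta:=1/\delta$ and $H:=1/(1-\delta)$. Let $V(x_0)$ be the supremum of $\sum_t\delta^tr(x_t,u_t)$ over the feasible plans, and let

$$I(v):=\inf\{x:V(x)\ge v\}.$$

**Assumption 2.1. Monotone Data.** The sets $U(x)\subseteq\mathbf U$ are nonempty, upper semicontinuous, and nondecreasing in $x$. For each $u$, the functions $f(\cdot,u):\mathbf X\to\mathbf X$ and $r(\cdot,u):\mathbf X\to[0,1]$ are continuous and nondecreasing.

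This defines (G), and it implies Assumptions 2.1–2.3 of Ref. 2. A plan that is feasible from one state is feasible from every larger state, with rewards at least as large. In particular, $V$ is nondecreasing. The subclass (C) is defined as follows.

**Assumption 2.2. Indivisible Consumption.** For some continuous nondecreasing $F:\mathbf X\to\mathbf X$,

$$U(x)=\{0,1\}\cap[0,x],\qquad r(x,u)=u,\qquad f(x,u)=F((x-u)^+).$$

A target $v$ is *admissible* if $I(v)\le H$. Since $I$ may jump, we allow an error in the output as well as in the input. A state $\hat x$ is an *$\epsilon$-optimal input* if

$$V(\hat x)\ge v-\epsilon,\qquad \hat x\le I(v)+\epsilon. \tag{1}$$

An *evaluation* at a state $x$ reveals $U(x)$ and the exact values $f(x,u)$, $r(x,u)$ for $u\in U(x)$. A *method* knows the class, $\delta$, $\epsilon$, and $v$. It makes evaluations at any states it chooses, adaptively and possibly at random. Other computation is not counted.

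The *cost* of a class is the least $N$ such that some method, using at most $N$ evaluations, finds an $\epsilon$-optimal input with probability at least $2/3$, for every program in the class and every admissible target. We denote the two costs by $N_G(\epsilon)$ and $N_C(\epsilon)$.

The letters $c,C$ denote positive constants, which may change between occurrences. They may depend on $\delta$, $k$, and other fixed parameters, but not on $\epsilon$ or $t$. Bounds involving $\epsilon$ are asserted for all sufficiently small $\epsilon>0$, unless stated otherwise.

## 3. Cost of Input Optimization

The recursion in Theorem 3.1 of Ref. 2 keeps track of the part of the target that remains to be delivered. Our method follows this quantity forward, for a single target, with the rounding and dominance rules of Ref. 4.

Let $T$ be the least integer with $H\delta^T\le\epsilon/2$, and put $\eta:=\epsilon/(2T)$. Round each discounted reward $\delta^tr(x_t,u_t)$ up to a multiple of $\eta$. The *debt* of a plan at time $t$ is $v-\epsilon/2$, less its first $t$ rounded rewards. For $t<T$, call a debt *live* if it belongs to $(0,2H\delta^t]$.

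**Proposition 3.1.** Under Assumption 2.1, suppose that, for each initial state, target, and $t<T$, the feasible plans produce at most $m$ different live debts. Then, for admissible $v$, a deterministic method finds an $\epsilon$-optimal input with at most $Cm\log^2(1/\epsilon)$ evaluations.

**Proof.** Let $W(x)$ be the largest sum of the first $T$ rounded rewards obtainable from $x$. Then $W$ is nondecreasing and $|W-V|\le\epsilon/2$. Say that $x$ *passes* if $W(x)\ge v-\epsilon/2$.

Every $x>I(v)$ passes, and every passing $x$ satisfies $V(x)\ge v-\epsilon$. Hence, the least passing multiple of $\epsilon$ satisfies (1). It lies in $[0,H+\epsilon]$, so bisection finds it in $C\log(1/\epsilon)$ tests.

To test $x$, keep a list of pairs (state, debt), starting with $(x,v-\epsilon/2)$. If a nonpositive debt appears by time $T$, then $x$ passes, since rewards are nonnegative. Until then, do the following at each $t<T$.

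(a) Delete the debts exceeding $2H\delta^t$. They cannot be paid, because the remaining rounded rewards total at most $H\delta^t+\epsilon/2<2H\delta^t$.

(b) For each remaining debt, retain only the largest state. By monotonicity, nothing is lost.

(c) Evaluate at the retained states, and replace each pair by its successors.

If no nonpositive debt appears, then $x$ does not pass. The test uses at most $mT$ evaluations. □

The lower bounds use the familiar device of hiding a small perturbation of the data; compare Ref. 6.

**Proposition 3.2.** Let $v$ be admissible for programs $P_0,\ldots,P_m$ in a given class. Suppose that:

(i) for each $j\ge1$, no input is $\epsilon$-optimal for both $P_0$ and $P_j$;

(ii) at any state, the evaluations of $P_j$ and $P_0$ differ for at most two indices $j$.

Then, the cost of the class is at least $m/6$.

**Proof.** Run a method with at most $N$ evaluations on all these programs, using the same random choices. Let $E_j$ be the event that the run on $P_0$ makes an evaluation at which $P_j$ differs. Outside $E_j$, the runs on $P_0$ and $P_j$ return the same input. Both runs succeed with probability at least $1/3$, so (i) gives $\Pr(E_j)\ge1/3$. By (ii), $\sum_j\Pr(E_j)\le2N$. □

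Below, $V_j$ and $I_j$ denote the value function and optimal input of $P_j$.

**Theorem 3.1. General Programs.** Let $k\ge2$, $\delta\in(0,1)$, and $\alpha:=\log k/\log(k/\delta)$. Then,

$$c\,\epsilon^{-\alpha}\le N_G(\epsilon)\le C\epsilon^{-\alpha}\log^3(1/\epsilon).$$

The lower bound remains valid if $r$ is required to be strictly increasing in $x$, as in Theorem 3.2 of Ref. 2.

**Proof.** At time $t<T$, there are at most $k^t$ debts, and they lie in a translate of $\eta\mathbb Z$. Since $k^{1-\alpha}\delta^\alpha=1$, the number of live debts is at most

$$\min\{k^t,\ 8HT\delta^t/\epsilon\}\le (k^t)^{1-\alpha}(8HT\delta^t/\epsilon)^\alpha=(8HT/\epsilon)^\alpha.$$

Proposition 3.1 gives the upper bound.

For the lower bound, define $P_0$ by $U(x)=\{0,\ldots,k-1\}$, $f(x,u)=(x+u)/k$, and

$$r(x,u):=\begin{cases}[1+x-\delta f(x,u)]/3,&x\le1,\\ r(1,u)+(1-1/x)/3,&x>1.\end{cases}$$

The interval $[0,1]$ is invariant. The rewards telescope, so every plan from $x\in[0,1]$ returns $(H+x)/3$.

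Take the largest $t$ such that $\sigma:=(\delta/k)^t>32\epsilon$. The states reachable from $1/2$ in $t$ periods are $y_j:=(j-1/2)k^{-t}$, $j=1,\ldots,k^t$. Obtain $P_j$ by adding

$$\tfrac1{12}\left(k^{-t}/2-|x-y_j|\right)^+$$

to the reward. These additions are nonzero on disjoint subintervals of $[0,1]$. There, $r\le2/3$ and the slope of $r$ exceeds $1/6$. Thus, the new rewards are strictly increasing and lie in $[0,1]$.

Put $v:=(H+1/2)/3+\sigma/24$. A plan through $y_j$ shows that $I_j(v)\le1/2$, whereas $I_0(v)=1/2+\sigma/8\le H$. An $\epsilon$-optimal input is therefore at most $1/2+\epsilon$ for $P_j$. For $P_0$, it is at least

$$1/2+\sigma/8-3\epsilon>1/2+\epsilon.$$

Proposition 3.2 yields $N_G(\epsilon)\ge k^t/6$. By the choice of $t$, $k^{t+1}\ge(32\epsilon)^{-\alpha}$. □

In a consumption program, the return over the first $t$ periods belongs to

$$S_t:=\Big\{\sum_{s<t}u_s\delta^s:\ u_s\in\{0,1\}\Big\}.$$

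Let $\operatorname{sep}(A,\sigma)$ be the largest number of points of $A$ with mutual distances at least $\sigma$, and define

$$M(\sigma):=\max\{\operatorname{sep}(S_t\cap J,\sigma):\ t\ge0,\ J\text{ a closed interval of length }\delta^t\}.$$

The function $M$ is nonincreasing. Covering $[0,H]$ by at most $2H\delta^{-t}$ such intervals, we get

$$M(\sigma)\ge\delta^t\operatorname{sep}(S_t,\sigma)/(2H),\qquad\text{for all }t. \tag{2}$$

**Theorem 3.2. Consumption Programs.** If $1/2<\delta<1$, then

$$[M(9\epsilon)-1]/6\le N_C(\epsilon)\le C\,M(\epsilon)\log^3(1/\epsilon). \tag{3}$$

The upper bound also holds for $\delta\le1/2$. The lower bound remains valid if $F$ is required to be piecewise linear, with $F(0)=0$ and slopes between $\beta/2$ and $3\beta/2$.

**Proof.** Fix $v$ and $t<T$. If a plan has return $a\in S_t$ and rounded return $\tilde a\in\eta\mathbb Z$, then $0\le\tilde a-a\le\epsilon/2$. The returns of plans with live debts therefore lie in one interval of length $3H\delta^t$. A maximal $\epsilon$-separated subset of these returns has at most $\lceil3H\rceil M(\epsilon)$ points. Each corresponding $\tilde a$ is within $3\epsilon/2$ of one of these points. So, there are at most

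$$\lceil3H\rceil(6T+1)M(\epsilon)$$

live debts, and Proposition 3.1 applies.

For the lower bound, let $P_0$ have the linear technology $F_0(y)=\beta y$. Every feasible plan satisfies

$$x_0=\sum_{s<n}\delta^su_s+\delta^nx_n,\qquad n\ge0. \tag{4}$$

Consuming whenever possible keeps $[0,H]$ invariant, because $\beta(H-1)=H$ and $\beta<2<H$. Hence, (4) gives $V_0(x)=\min\{x,H\}$.

Put $\sigma:=9\epsilon$ and $m:=M(\sigma)$. We may suppose $m\ge2$. Choose $t$ and $\sigma$-separated points $a_1<\cdots<a_m$ of $S_t$ with $a_m-a_1\le\delta^t$. Then, $t\ge1$ and $\sigma\le\delta^t$. Set

$$x^*:=a_m+\sigma/2,\qquad h:=\sigma\delta^{-t}/2,\qquad z_j:=(x^*-a_j)\delta^{-t}.$$

We have $h\le1/2$. The points $z_j$ lie in $[h,3/2]$ and are $2h$-separated. Let $P_j$ have the technology

$$F_j(y):=\beta y+\tfrac12\left(h-|\beta y-z_j|\right)^+,$$

which has the stated form. The sets $\{F_j\ne F_0\}$ are disjoint, and an evaluation reveals at most two values of $F$. This verifies (ii) of Proposition 3.2.

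Consider $t$ controls with return $a_j$. Their partial returns do not exceed $x^*$. By (4), they are feasible from $x^*$ in $P_0$ and lead to $z_j$. Since $F_j\ge F_0$, they are also feasible in $P_j$, where they lead to a state at least

$$F_j(\delta z_j)=z_j+h/2.$$

As $z_j+h/2<H$ and $V_j\ge V_0$,

$$V_j(x^*)\ge a_j+\delta^t(z_j+h/2)=x^*+\sigma/4=:v.$$

Moreover, $v\le H(1-\delta^t)+\delta^t\le H$, so $v$ is admissible for all the programs. An $\epsilon$-optimal input is at least $v-\epsilon$ for $P_0$, and at most $x^*+\epsilon=v-5\epsilon/4$ for $P_j$. This verifies (i), and $N_C(\epsilon)\ge m/6$ follows. □

## 4. Role of the Discount Factor

An algebraic integer $\beta>1$ is a *Pisot number* if its other conjugates have modulus less than 1. It is a *Salem number* if they have modulus at most 1, with equality for at least one.

For a binary word $w=w_0\cdots w_{t-1}$ of length $|w|=t$, write

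$$a_w(z):=\sum_{s<t}w_sz^s.$$

We first count the distinct returns $a_w(\delta)$. As in Ref. 11, the idea is to find a coincidence at $\delta$ that fails at a conjugate of $\delta$. We use the following theorem of Feng (Ref. 14): *if $\beta\in(1,2)$ is not a Pisot number, then the values at $\beta$ of the polynomials with coefficients in $\{0,\pm1\}$ are dense in $\mathbb R$.*

**Proposition 4.1.** If $\beta\in(1,2)$ is neither a Pisot nor a Salem number, then there is $\theta>\beta$ such that $\#S_t\ge\theta^t$ for all $t$.

**Proof.** Since $S_{t+s}=S_t+\delta^tS_s$, the sequence $\#S_t$ is submultiplicative. Thus,

$$\theta:=\lim_{t\to\infty}(\#S_t)^{1/t}=\inf_{t\ge1}(\#S_t)^{1/t}$$

exists, and it suffices to prove $\theta>\beta$.

If different words of equal length always have different returns, then $\theta=2$. Otherwise, $\beta$ is a root of a nonzero polynomial with coefficients in $\{0,\pm1\}$, hence an algebraic integer. By hypothesis, it has another conjugate of modulus greater than 1. So, $\delta$ has a conjugate $\zeta\ne\delta$ with $0<|\zeta|<1$.

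Let $B$ be the closed disk of radius $1/(1-|\zeta|)$ about 0, and define

$$J_w:=a_w(\delta)+\delta^{|w|}(0,H),\qquad B_w:=a_w(\zeta)+\zeta^{|w|}B.$$

Then, $B_{w0}\cup B_{w1}\subseteq B_w$. Since $H>2$, we also have $J_{w0}\cup J_{w1}=J_w$. We proceed in two steps.

(a) *There are words $p,q$ with $J_p\cap J_q\ne\emptyset$ and $B_p\cap B_q=\emptyset$.*

Suppose not. For $x\in(0,H)$, choose an infinite word all of whose prefixes $w$ satisfy $x\in J_w$. Let $g(x)$ be the common point of the corresponding nested disks. If $x\in J_p$, then the closed disk $B_p$ meets all these disks, so $g(x)\in B_p$. Hence, $g(x)$ does not depend on the choice. Since each $J_p$ is open, $g$ is also continuous. Prefixing a word $w$ to the infinite word gives

$$g\big(a_w(\delta)+\delta^{|w|}x\big)=a_w(\zeta)+\zeta^{|w|}g(x),\qquad 0<x<H. \tag{5}$$

By Feng's theorem, there are arbitrarily small positive numbers of the form

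$$h=\delta^{-n}[a_w(\delta)-a_{w'}(\delta)],\qquad |w|=|w'|=n.$$

Apply (5) to $(w,x)$ and to $(w',x+h)$. The left sides agree, so $g(x+h)-g(x)$ is constant on $(0,H-h)$. Consequently,

$$g(x)+g(x+2jh)=2g(x+jh)$$

for positive integers $j$ with $0<x<x+2jh<H$. Letting $h\to0$, we see that the continuous function $g$ preserves midpoints. Thus, it is affine.

For the two words of length one, (5) reads

$$g(\delta x)=\zeta g(x),\qquad g(1+\delta x)=1+\zeta g(x).$$

Subtraction shows that $g$ has slope 1. The first equation then gives $\zeta=\delta$, a contradiction.

(b) *The inequality $\theta>\beta$ holds.*

Let $G:=J_p\cap J_q$. Each point of $G$ lies in arbitrarily short intervals $J_w\subseteq G$ with $w$ extending $p$. By Vitali's covering theorem, finitely many disjoint intervals of this kind cover $G$ up to an arbitrarily small measure. Choose a second such family using extensions of $q$. Choose a third, using arbitrary words, inside $(0,H)\setminus\overline G$.

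The total length of the three families can be made arbitrarily close to $H+|G|$. Their words form a finite set $\Omega$ such that the boxes $J_w\times B_w$, $w\in\Omega$, are pairwise disjoint, and

$$\kappa:=\sum_{w\in\Omega}\delta^{|w|}>1.$$

The box of a concatenation $ww'$ lies in the box of $w$. It is the image of the box of $w'$ under an injective affine map that depends only on $w$. Hence, different sequences of $n$ words from $\Omega$ have concatenations with disjoint boxes.

On the other hand, two words with the same length and return have the same box, since $\zeta$ is conjugate to $\delta$. So, these sequences give different pairs (length, return). If $L$ is the largest length in $\Omega$, it follows that

$$\kappa^n\le\sum_{t\le nL}\delta^t\,\#S_t.$$

If $\theta\le\beta$, the right side is at most $e^{o(n)}$, which is impossible. □

**Theorem 4.1. Polylogarithmic Cost.** The cost $N_C(\epsilon)$ is bounded by a polynomial in $\log(1/\epsilon)$ if and only if $\beta\ge2$ or $\beta$ is a Pisot or Salem number. More precisely:

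(i) if $\beta\ge2$, then $N_C(\epsilon)\le C\log^3(1/\epsilon)$;

(ii) if $\beta<2$ is a Pisot or Salem number of degree $d$, then $N_C(\epsilon)\le C\log^{d+2}(1/\epsilon)$;

(iii) if $\beta<2$ is any other algebraic number, then $N_C(\epsilon)\ge\epsilon^{-c}$;

(iv) if $\beta<2$ is transcendental, then $N_C(\epsilon)\ge\exp\big(c\sqrt{\log(1/\epsilon)}\big)$ along a sequence $\epsilon\to0$.

**Proof.** By Theorem 3.2, it suffices to estimate $M$. Let $a,a'$ be distinct points of $S_t$.

(i) If their words first differ at position $s$, then

$$|a-a'|\ge\delta^s-\sum_{s<j<t}\delta^j\ge\delta^{t-1}>\delta^t.$$

Thus, $M\equiv1$.

(ii) This is Garsia's argument (Ref. 8). The number $\beta^t(a-a')$ is a nonzero algebraic integer, so its norm has modulus at least 1. Its images under the other $d-1$ embeddings of $\mathbb Q(\beta)$ have modulus at most $t$. Hence, $|a-a'|\ge\delta^tt^{1-d}$, and an interval of length $\delta^t$ contains at most $1+t^{d-1}$ points of $S_t$. It can contain two $\epsilon$-separated points only if $\delta^t\ge\epsilon$. Therefore, $M(\epsilon)\le C\log^{d-1}(1/\epsilon)$.

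(iii) Choose a positive integer $q$ such that $q\delta$ is an algebraic integer. Then, $q^t(a-a')$ is a nonzero algebraic integer of $\mathbb Q(\delta)$, whose conjugates have modulus at most $C^t$. Taking norms gives $|a-a'|\ge e^{-Ct}$. By (2) and Proposition 4.1,

$$M(e^{-Ct})\ge(\delta\theta)^t/(2H),\qquad\text{for all }t\ge1,$$

with $\delta\theta>1$. Take the largest $t$ with $e^{-Ct}\ge9\epsilon$.

(iv) We use Gelfond's transcendence criterion, in the following form (Ref. 15). *If $\delta$ is transcendental, there is $C$ such that, for infinitely many $t$, every nonzero integer polynomial $P$ of degree at most $t$ and height at most $e^t$ satisfies $|P(\delta)|\ge e^{-Ct^2}$.* For these $t$, (2) gives

$$M(e^{-Ct^2})\ge(2\delta)^t/(2H).$$

Take $9\epsilon=e^{-Ct^2}$. □

To find the typical exponent, we must separate the $2^t$ returns at nearly the scale $2^{-t}$. We use Theorem 1.11 of Zahl (Ref. 13), specialized to polynomials as in his Example 1.10.

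*Let $K\ge1$ and $\tau>0$. Let $\mathcal F$ be a bounded set of real polynomials of degree at most $K$, with the norm of $C^K[0,1]$. Then, the following holds for all sufficiently small $\sigma>0$. If $\mathcal A\subseteq\mathcal F$ has at most $\rho/\sigma$ members in every ball of radius $\rho\ge\sigma$, then the function*

$$\mu(y,z):=\#\{p\in\mathcal A:|z-p(y)|<\sigma\}$$

*satisfies*

$$\int_0^1\!\int_{\mathbb R}\mu(y,z)^{1+1/K}\,dz\,dy\le\sigma^{1-\tau}\,\#\mathcal A. \tag{6}$$

**Proposition 4.2.** Fix $\omega\in(0,1)$. For almost every $\delta\in(1/2,1)$,

$$\operatorname{sep}\big(S_t,2^{-(1+\omega)t}\big)\ge2^{(1-\omega)t} \tag{7}$$

for all sufficiently large $t$.

**Proof.** It suffices to treat $\delta\in\Lambda:=[1/2,\lambda_1]$, for fixed $\lambda_1\in(1/2,1)$. In this proof, constants depend only on $\lambda_1$ and $\omega$. Put $\sigma:=2^{-(1+\omega)t}$.

We begin with the standard fact that power series with coefficients in $\{0,\pm1\}$ vanish to bounded order; compare Ref. 16. There are $m\ge1$ and $c>0$ such that every such series $Q$, with $Q(0)=\pm1$, satisfies

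$$\max_{0\le j\le m}|Q^{(j)}(\lambda)|\ge c,\qquad\lambda\in\Lambda.$$

Otherwise, we could choose $Q_m$ and a point of $\Lambda$ making this maximum less than $1/m$, for every $m$. Along a subsequence, the coefficients and the points converge. The limit series is nonzero and has a zero of infinite order in the unit disk, which is impossible.

Suppose that words $w,w'$ of length $t$ first differ at position $s$. Apply this fact to $Q(z)=z^{-s}[a_w(z)-a_{w'}(z)]$. On $\Lambda$, the derivatives of $z^{-s}$ of order at most $m$ are bounded by $Ct^m2^s$. Leibniz's rule therefore gives

$$\max_{0\le j\le m}\big|(a_w-a_{w'})^{(j)}(\lambda)\big|\ge c\,t^{-m}2^{-s},\qquad\lambda\in\Lambda. \tag{8}$$

Set $K:=\lceil4m/\omega\rceil$. Divide $\Lambda$ into $\lceil2^{\omega t/(2m)}\rceil$ intervals of equal length $\ell$, so that

$$\ell^m\ge c\,2^{-\omega t/2},\qquad \ell^K\le2^{-2t}.$$

Consider one of these intervals, $[\lambda_0,\lambda_0+\ell]$. For $|w|=t$, let $p_w$ be the Taylor polynomial of degree $K$, at $y=0$, of $y\mapsto a_w(\lambda_0+\ell y)$.

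The derivatives of $a_w$ of order at most $K+1$ are bounded on $\Lambda$, uniformly in $w$. Thus, all $p_w$ belong to a bounded set $\mathcal F$ that is independent of $t$ and $\lambda_0$. For large $t$, Taylor's theorem also gives

$$|p_w(y)-a_w(\lambda_0+\ell y)|\le\sigma,\qquad0\le y\le1. \tag{9}$$

If $w,w'$ first differ at $s$, then (8) yields, for large $t$,

$$\|p_w-p_{w'}\|_{C^K}\ge c\,\ell^mt^{-m}2^{-s}\ge2\sigma\,2^{t-s}. \tag{10}$$

In particular, $\mathcal A:=\{p_w:|w|=t\}$ has $2^t$ members.

Suppose that a ball of radius $\rho\ge\sigma$ contains at least two of them. Let $s$ be the length of the longest prefix common to all the words represented in the ball. The ball contains at most $2^{t-s}$ members, and (10) gives $2^{t-s}\le\rho/\sigma$. Hence, (6) applies. We take $\tau:=\omega/(8K)$.

By Markov's inequality, for $y$ outside a set of measure at most $\sigma^\tau$,

$$\int\mu(y,z)^{1+1/K}\,dz\le\sigma^{1-2\tau}2^t.$$

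Also, $\int\mu(y,z)\,dz=2\sigma2^t$. For such $y$, Hölder's inequality shows that $E:=\{z:\mu(y,z)>0\}$ has measure

$$|E|\ge\frac{(\sigma2^t)^{K+1}}{(\sigma^{1-2\tau}2^t)^K}=\sigma^{1+\omega/4}\,2^t.$$

Let $\delta=\lambda_0+\ell y$. By (9), $E$ lies within $2\sigma$ of $S_t$, hence within $3\sigma$ of a maximal $\sigma$-separated subset of $S_t$. So, for large $t$,

$$\operatorname{sep}(S_t,\sigma)\ge\frac{|E|}{6\sigma}\ge\tfrac16\,2^{(1-\omega/2)t}\ge2^{(1-\omega)t}.$$

Summing over the intervals, we find that (7) fails on a subset of $\Lambda$ of measure at most $\sigma^\tau\le2^{-\tau t}$. The Borel–Cantelli lemma completes the proof. □

**Theorem 4.2. Typical Cost.** For almost every $\delta\in(1/2,1)$,

$$\lim_{\epsilon\to0}\frac{\log N_C(\epsilon)}{\log(1/\epsilon)}=\log_2(2\delta).$$

**Proof.** Put $b:=\log_2(2\delta)\in(0,1)$. By (3), it suffices to prove the same limit for $M$. Almost every $\delta$ satisfies Proposition 4.2 for all rational $\omega\in(0,1)$. Take the largest $t$ with $2^{-(1+\omega)t}\ge\epsilon$. Then, (2) and (7) give $M(\epsilon)\ge2^{(b-\omega)t}/(2H)$. Thus, the lower limit is at least $(b-\omega)/(1+\omega)$, and we let $\omega\to0$.

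For the upper limit, let $\nu$ be the law of $\sum_{s\ge0}u_s\delta^s$, where the $u_s$ are independent fair binary digits. Shmerkin (Ref. 17, Theorem 1.5) proved the following. *For $\delta\in(1/2,1)$ outside a set of Hausdorff dimension zero, and for every $\omega\in(0,1)$, there is $C$ such that $\nu(J)\le C|J|^{1-\omega}$ for all intervals $J$.*

Let $J$ have length $\delta^t$, and extend it to the right by $H\delta^t$. Each word of length $t$ with return in $J$ contributes mass $2^{-t}$ to the extended interval. Hence,

$$\#(S_t\cap J)\le C(2\delta)^t\delta^{-\omega t}.$$

We need only consider $\delta^t\ge\epsilon$. Then,

$$\operatorname{sep}(S_t\cap J,\epsilon)\le\min\{C(2\delta)^t\epsilon^{-\omega},\ 2\delta^t/\epsilon\}\le C\epsilon^{-b-\omega}.$$

In the last step, we bounded the minimum by the geometric mean with weights $1-b$ and $b$, and used $(2\delta)^{1-b}\delta^b=1$. Again, let $\omega\to0$. □

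## 5. Example

Write $\beta=1+i$, where $i$ is the interest rate, and suppose that capital earning this rate doubles in exactly $d\ge2$ periods. Then, $\beta=2^{1/d}$.

This algebraic integer is not a unit, so it is not a root of a nonzero polynomial with coefficients in $\{0,\pm1\}$. Thus, $\#S_t=2^t$. All its conjugates have modulus $\beta$. For distinct $a,a'\in S_t$, the conjugates of $\beta^t(a-a')$ therefore have modulus at most $H\beta^t$. Taking norms, as in Ref. 8, gives

$$|a-a'|\ge H^{1-d}2^{-t}.$$

For an interval $J$ of length $\delta^t$, it follows that

$$\operatorname{sep}(S_t\cap J,\epsilon)\le1+\delta^t\min\{C2^t,1/\epsilon\}\le C\epsilon^{-(1-1/d)}.$$

Conversely, apply (2) with the largest $t$ such that $H^{1-d}2^{-t}\ge\epsilon$. This gives $M(\epsilon)\ge c\,\epsilon^{-(1-1/d)}$. By Theorem 3.2,

$$c\,\epsilon^{-(1-1/d)}\le N_C(\epsilon)\le C\epsilon^{-(1-1/d)}\log^3(1/\epsilon).$$

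For $d=2$, the interest rate is about 41.4%. With two controls, and apart from logarithms, tree search costs $\epsilon^{-2}$ and a full grid of returns costs $\epsilon^{-1}$. The true costs are $\epsilon^{-2/3}$ for general programs and $\epsilon^{-1/2}$ for consumption programs.

At the nearby rate of about 38.0%, where $\beta$ is the Pisot root of $z^4=z^3+1$, consumption programs have polylogarithmic cost. The same is true at about 17.6%, where $\beta$ is Lehmer's Salem number. In contrast, Theorem 4.1(iii) imposes a power of $1/\epsilon$ at every rational rate $i\in(0,1)$.

Finally, no Pisot number is smaller than 1.32 (Ref. 18). By Theorem 4.1, polylogarithmic cost therefore occurs at arbitrarily small positive interest rates if and only if there are Salem numbers arbitrarily close to 1. That is Lehmer's question, restricted to Salem numbers (Ref. 19).
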